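# Sharp Generalization Rates for Open-World Feature Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalization gap of FATE, the graph model of Wu, Yang and Yan for test data with unseen features. Their bound is exponential in the number $T$ of SGD steps, and it treats overlapping sub-matrices of one table as independent samples. We analyze the same model without that assumption. For a table with $N$ instances and $d$ raw features of cardinality at most $\kappa$, training sub-matrices of size $B\times k$, depth $L$ and embeddings of bounded scale, the worst-case gap at confidence $1-\delta$ is of order

$$\min\Big\{1,\ \sqrt{\frac{L\log(\kappa/\delta)}{d}}+\sqrt{\frac{L(\kappa+\log(1/\delta))}{N}}+\frac Lk+\frac{L\kappa}{B}\Big\}.$$

The upper bound holds for every training algorithm and any number of added features, and all four terms have matching lower bounds. For SGD the dependence on $T$ is at most linear. We also determine the worst-case effect of SGD training when all features are replaced, which shows that the earlier bound cannot hold as stated. Finally, we cover the self-supervised training scheme, whose analysis had been left open.

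## 1 Introduction

A model trained on a table may later meet columns that did not exist during training. Wu, Yang and Yan [1] call this problem open-world feature extrapolation. Their model FATE links each instance to its feature values and obtains embeddings for new values by message passing. Their main theorem states that, with probability $1-\delta$, the expected generalization gap after $T$ steps of SGD is at most

$$O\Big(\frac{d^T}{M}\Big)+\Big(O\Big(\frac{d^T}{M^2}\Big)+\lambda\Big)\sqrt{\frac{\log(1/\delta)}{2M}}. \tag{1}$$

Here $\lambda$ bounds the loss and $M=\binom NB\binom dk$ counts the training sub-matrices.

Two difficulties limit this result. It becomes vacuous once $T$ exceeds about $\log M/\log d$. Moreover, its proof applies McDiarmid's inequality to the $M$ sub-matrices as if they were independent draws from the population. SGD chooses among them independently, but they are all cut from one table. The usual repair, Hoeffding's blocking argument [9], leaves only $\min\{d/k,N/B\}$ independent blocks. That number is a constant in the regime $k\approx d/2$ favored by (1).

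This raises a question: *how many features and instances does feature extrapolation actually require?*

**Our contributions are:**

1. An upper bound under the actual sampling process, uniform over embeddings of a given scale and over the number of new features (Theorem 1).
2. A lower bound that matches it in $d,N,k,B,L,\kappa$ and $\delta$ up to a universal constant (Theorem 2).
3. Bounds for SGD that are at most linear in $T$, with an example that contradicts (1) (Theorem 3).
4. An extension to self-supervised training (Theorem 4).

## 2 Methodology

Instances are drawn from a probability measure $\mu$ on a standard Borel space $\Omega$, and instance $o$ has label $y(o)$. A *raw feature* is a name together with a map $f:\Omega\to\{1,\dots,\kappa\}$, where $\kappa\ge2$. Features with different names have separate embeddings, even when their maps agree.

We draw features $f_1,\dots,f_d\sim\mathcal F$ and instances $o_1,\dots,o_N\sim\mu$, all independently, and assume $(f,o)\mapsto f(o)$ is measurable. The training table is $[f_m(o_i)]$. This formalizes the two-stage data process of [1]. Feature values may be arbitrarily rare, and no spectral gap is assumed.

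### 2.1 Model

**Mean-Pooling Network.** We use the model of [1, Section 3]: $L\ge2$ mean-pooling layers, embeddings $\mathbf W$, a linear head $\Phi$ and a sigmoid $\sigma$. Put $r=\lfloor L/2\rfloor$ and $\Psi=\mathbf W\Phi$. For a one-hot table $\mathbf X$ with instance degrees $\mathbf D_{in}$ and feature degrees $\mathbf D_{out}$, the logits are

$$z=\mathbf X(\mathbf D_{out}^{-1}\mathbf X^\top\mathbf D_{in}^{-1}\mathbf X)^r\Psi,$$

with empty one-hot columns omitted.

**Operator Form.** Write $\nu(g)=\int g\,d\nu$, and let $\operatorname{avg}$ denote an arithmetic mean. Let $P_f^\nu$ replace a function by its $\nu$-mean on each level set of $f$, with value zero on null level sets. It contracts the supremum norm, and on $L^2(\nu)$ it is an orthogonal projection of rank at most $\kappa$.

Let $\Psi_m\in\mathbb R^\kappa$ be the block of feature $f_m$, and set $w_m(o)=\Psi_m[f_m(o)]$. Every instance has degree equal to the number of raw features in the table. So, if $\nu$ is the empirical measure of the rows,

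$$z=K^ru,\qquad K=\operatorname{avg}_mP^\nu_{f_m},\qquad u=\sum_m w_m, \tag{2}$$

where $m$ ranges over the columns of the table. The loss on the table is $\nu(\ell(y,z))$.

**Loss.** With derivatives taken in the logit, we assume

$$|\ell(y,0)|\le\lambda,\qquad |\ell'|\le\beta_1,\qquad \ell'\text{ is }\beta_2\text{-Lipschitz}. \tag{3}$$

If $l(y,\hat y)$ is bounded, $\beta$-Lipschitz and $\beta'$-smooth in $\hat y$, as in [1], then $\ell(y,z)=l(y,\sigma(z))$ satisfies (3) with $\beta_1=\beta/4$ and $\beta_2=\beta'/16+\beta/10$. Cross-entropy also satisfies (3). Both kinds of loss obey

$$-z\,\ell'(y,z)\le\beta_1, \tag{4}$$

because $|z|\sigma'(z)\le1/4$ and $|z|\sigma(-|z|)\le1$.

### 2.2 Model Learning

**Inductive Learning.** Each update uses a uniformly random sub-matrix with $B$ rows and $k$ raw features. The empirical risk $R_{emp}(\Psi)$ is the mean loss over all $M$ sub-matrices. As in the analysis of [1], SGD acts on $\Psi$ with step size $\alpha$.

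**Self-Supervised Learning.** All $d$ columns remain in the graph, but a random set $\mathcal M$ of $d-k$ columns has its initial embeddings set to zero. Only these columns use their propagated embeddings. The logits are therefore

$$z=u+\operatorname{avg}_m\mathbf 1[m\in\mathcal M]\,P_{f_m}^\nu K^{r-1}u,\qquad u=\sum_{m\notin\mathcal M}w_m. \tag{5}$$

Splitting the raw features into two or more equal folds gives $k\ge d/2$.

## 3 Generalization Analysis

A test table has $B'\ge B$ fresh instances. Two ways of choosing its columns occur in [1], and we treat both.

**Feature Expansion.** This is the problem posed in [1, Section 2]. Keep $k'$ uniformly random training features, where $k\le k'\le d$, and multiply their embeddings by $k/k'$, as in dropout. Then add $q\ge0$ new features from $\mathcal F$ with zero initial embeddings. Let $R_{k',q,B'}(\Psi)$ be the expected test loss, and define

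$$\Gamma(\Psi)=\sup_{k',q,B'}\big|R_{k',q,B'}(\Psi)-R_{emp}(\Psi)\big|.$$

**Feature Replacement.** This is the risk written in [1, Section 3]. Draw all $k$ test features afresh from $\mathcal F$. Feature $f$ contributes a function $w(f)$ of its value, given by any lookup rule that may depend on the training data, with $w(f)=0$ for unseen names. Let $R^{rep}$ be the expected test loss.

We measure embeddings by

$$\Lambda(\Psi)=k\Big(\frac1d\sum_{m=1}^d\|\Psi_m\|_\infty^2\Big)^{1/2}.$$

This bounds the root mean square of the largest logit in a random sub-matrix. Define also

$$K_*=\mathbb E_fP_f^\mu,\qquad R_\infty(u)=\mu(\ell(y,K_*^ru)),\qquad \bar u=\frac kd\sum_{m=1}^dw_m,$$

$$\varepsilon_1=\sqrt{\frac{L\log(\kappa/\delta)}d}+\sqrt{\frac{L(\kappa+\log(1/\delta))}N},\qquad \varepsilon_2=\frac Lk+\frac{L\kappa}B.$$

The letters $C,c$ denote positive universal constants whose values may change.

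**Theorem 1.** *Assume (3), fix $\Lambda>0$ and $0<\delta\le1/2$, and put*

$$\mathcal E=C\Big[\beta_1\Lambda\,\varepsilon_1+(\beta_1\Lambda+\beta_2\Lambda^2)\,\varepsilon_2+\lambda\sqrt{\log(1/\delta)/N}\Big].$$

*With probability at least $1-\delta$, the following hold for all $\Psi$ with $\Lambda(\Psi)\le\Lambda$.*

*(a) $\Gamma(\Psi)\le\mathcal E$.*

*(b) For every lookup rule with $k^2\,\mathbb E_f\|w(f)\|_\infty^2\le\Lambda^2$,*

$$\Big|R^{rep}-R_{emp}-\big[R_\infty(k\,\mathbb E_fw(f))-R_\infty(\bar u)\big]\Big|\le\mathcal E.$$

Since the statement is uniform in $\Psi$, it covers any optimizer, including one that trains $\mathbf W$ and $\Phi$ separately. It remains informative when $k$ is proportional to $d$ and $B=N$. Although $\Psi$ has $d\kappa$ coordinates, the required number of instances does not grow with $d$.

**Theorem 2.** *There is a fixed bounded, Lipschitz and smooth loss $l$ with the following property. For all $L,\kappa\ge2$, $1\le k\le d$, $1\le B\le N$ and $0<\delta\le1/8$, there are $\mu$ and $\mathcal F$ such that, with probability greater than $\delta$,*

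$$\sup_{\Lambda(\Psi)\le1}\Gamma(\Psi)\ge c\min\{1,\varepsilon_1+\varepsilon_2\}.$$

Trivially $\Gamma\le2(\lambda+\beta_1\Lambda)$, so Theorems 1 and 2 give the rate in the abstract. At unit scale, a small worst-case gap $\eta$ is guaranteed if and only if, up to constants,

$$d\gtrsim\frac{L\log(\kappa/\delta)}{\eta^2},\qquad N\gtrsim\frac{L(\kappa+\log(1/\delta))}{\eta^2},\qquad k\gtrsim\frac L\eta,\qquad B\gtrsim\frac{L\kappa}\eta.$$

The count $M$ plays no role. Cardinality costs logarithmically in features and linearly in instances.

**Theorem 3.** *Assume (3) and (4). Run $T\ge1$ steps of SGD from zero, and let $\tau=\alpha Tk^2/d$.*

*(a) With probability at least $1-\delta$, every run satisfies $\Gamma(\Psi_T)\le\mathcal E$, where $\Lambda^2=(2\beta_1+\alpha k\beta_1^2)\tau$. In particular, for $\alpha\le1/k$ and a fixed loss,*

$$\mathbb E_A\,\Gamma(\Psi_T)=O\Big(\sqrt\tau\,\varepsilon_1+(\sqrt\tau+\tau)\,\varepsilon_2+\sqrt{\log(1/\delta)/N}\Big),$$

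*where $\mathbb E_A$ averages over the choices of SGD.*

*(b) If $\mathcal F$ has no atoms, then with probability at least $1-\delta$ every run satisfies*

$$|R^{rep}-R_{emp}|\le\beta_1^2\tau+\lambda\sqrt{2\log(2/\delta)/N}.$$

*Conversely, for the squared loss and $\alpha\le1/k$, there is a problem with atomless $\mathcal F$ for which almost surely*

$$\mathbb E_A[R^{rep}-R_{emp}]\ge c\min\{1,\tau\}.$$

For the replacement risk, the term $d^T/M$ must therefore become $\alpha Tk^2/d$. Take $T=1$, $k=d/2$ and $\alpha=1/k$. The gap in part (b) stays above a positive constant, while (1) tends to zero as $d\to\infty$. So (1) fails for sub-matrices of a single table.

*Remark.* If the $M$ sub-matrices really were independent, a standard held-out argument would already remove $d^T$. For a loss in $[0,\lambda]$, condition on the at most $T$ sub-matrices that SGD reads. Hoeffding's lemma gives $\mathbb Ee^{s(R-R_{emp}-\lambda T/M)}\le e^{s^2\lambda^2/(8M)}$ for $s>0$. Jensen's and Markov's inequalities then bound $\mathbb E_A[R-R_{emp}]$ by $\lambda T/M+\lambda\sqrt{\log(1/\delta)/(2M)}$. The overlap is thus the main difficulty.

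The last theorem supplies the extension left to future work in [1].

**Theorem 4.** *Let $k\ge d/2$. Define both risks with the logits (5), taking $\mathcal M$ to be the $q$ new features at test time. Under the assumptions of Theorem 1, with probability at least $1-\delta$, for all $\Lambda(\Psi)\le\Lambda$ and all test sizes,*

$$|R_{k',q,B'}-R_{emp}|\le\mathcal E+\beta_1\Lambda\Big|\frac{d-k}d-\frac q{k'+q}\Big|.$$

The extra term vanishes when the masking rate equals the fraction of new features. All proofs are in the appendices.

## 4 Connection to Other Generalization Analyses

**Algorithmic Stability.** The proof of (1) follows [2, 3, 4]. The stability constants obtained for graph convolutional networks in [4, 5] are exponential in $T$. The passage from stability to high-probability bounds was sharpened in [6], made logarithm-free in [7] and shown to be optimal in [8]. These results assume independent samples, so they do not apply to the $M$ sub-matrices.

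**Nonlinear Statistics.** The empirical risk is a U-statistic in rows and columns. Blocking [9] gives deviations of order $\sqrt{k/d+B/N}$. Maurer and Pontil [10] prove uniform bounds for nonlinear statistics from worst-case first and second differences. We use the projection structure in (2) instead.

**Random Graph Models.** Maskey et al. [11] and Keriven and Viegas [12] compare a graph network with a population limit, as we do. They treat much broader architectures with a fixed input feature space. Our results concern one architecture, allow the feature space to grow, and have matching lower bounds.

**Feature-Incremental Learning.** Xu et al. [13] derive bounds for learning from samples whose feature spaces accumulate over time. In the present setting no labeled sample contains a new feature.

**Sources of the Techniques.** The energy and duality arguments in Appendix A.1 are modeled on Galerkin error analysis for parabolic equations [14]. The normalization in Lemma 6 comes from spectral sparsification [15], which was developed for powers of random walks in [16]. The norm estimate for SGD is the perceptron argument [17]. The testing reductions in Appendix B are standard [18].

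## 5 Conclusion

We determined the worst-case generalization gap of the mean-pooling model of [1] under its actual sampling process. Theorem 2 concerns the worst case over embeddings of unit scale and over test sizes. It does not show that the dependence on $\Lambda$, or on $T$ in Theorem 3(a), is optimal. As in [1], the analysis omits nonlinear hidden layers and assumes that old and new features come from one distribution.

## Appendix A. Analysis of Generalization Error

We compare both risks with $R_\infty$, treating instances first and features second.

### A.1 Sampling the instances

In this subsection $\nu$ is the empirical measure of $n$ draws from a probability measure $\pi$. The draws are independent, or are made without replacement when $\pi$ is uniform on a finite list. Put $\Delta=\pi-\nu$ and $\|\cdot\|=\|\cdot\|_{L^2(\pi)}$.

**Lemma 1.** *Let $V$ be a fixed space of bounded functions of dimension at most $p$. Let $x\ge2$ and $\epsilon^2=(p+x)/n$. There is a random variable $Z$ with $\|Z\|_{L^x}\le C$ such that, for all $\varphi,g\in V$,*

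$$|\Delta(\varphi g)|\le Z\epsilon\,(\|\varphi\|+\epsilon\|\varphi\|_\infty)\,\|g\|_\infty.$$

*Proof.* Let $Z$ be the least such constant. It is the norm of the bilinear form $\Delta(\varphi g)/\epsilon$ for the norms $\|\cdot\|+\epsilon\|\cdot\|_\infty$ and $\|\cdot\|_\infty$. Take $1/4$-nets of the two unit balls, each of size at most $9^p$. Then $Z$ is at most twice the maximum over pairs of net points.

For one such pair, $\pi(\varphi^2g^2)\le1$ and $|\varphi g|\le1/\epsilon$. Bernstein's inequality, which also holds without replacement by [9, Theorem 4], gives

$$|\Delta(\varphi g)|/\epsilon\le\sqrt{\frac{2s}{p+x}}+\frac{4s}{3(p+x)}$$

with probability at least $1-2e^{-s}$. Take $s=5p+t$ and a union bound. This gives $\Pr\{Z>C(1+t/x)\}\le2e^{-t}$, and integration proves the claim. ∎

Fix a list of features, indexed by $m$ or $l$, and initial functions $\theta_{0,m}=\theta'_{0,m}$ with mean $u$. A bar denotes the mean over the feature index. Define

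$$\theta_{s+1,m}=P^\pi_{f_m}\bar\theta_s,\qquad \theta'_{s+1,m}=P^\nu_{f_m}\bar\theta'_s.$$

For coefficients $a_0,a_m\in[0,1]$, put

$$z^\pi=a_0u+\operatorname{avg}_ma_m\theta_{r,m},\qquad z^\nu=a_0u+\operatorname{avg}_ma_m\theta'_{r,m}.$$

Both (2) and (5) have this form. Set

$$e_{s,m}=\theta'_{s,m}-\theta_{s,m},\qquad D_{s,ml}=e_{s+1,m}-e_{s,l},$$

and write $\|e_s\|^2=\operatorname{avg}_m\|e_{s,m}\|^2$ and $\|D_s\|^2=\operatorname{avg}_{m,l}\|D_{s,ml}\|^2$.

Let $V_m$ be a fixed space containing all functions of $f_m$, with $\dim(V_m+V_l)\le p$. Let $Z_{ml}$ be the variable of Lemma 1 for $V_m+V_l$, and put $\zeta=1+(\operatorname{avg}_{m,l}Z_{ml}^2)^{1/2}$. Minkowski's inequality in $L^{x/2}$ gives $\|\zeta\|_{L^x}\le C$.

**Lemma 2 (energy estimate).** *Simultaneously for all $\theta_{0,m}\in V_m$ with $\operatorname{avg}_m\|\theta_{0,m}\|_\infty^2\le\Lambda^2$,*

$$\|e_r\|^2+\sum_{s<r}\|D_s\|^2+\operatorname{avg}_m\nu(e_{r,m}^2)\le C\zeta^2\Lambda^2r\epsilon^2.$$

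*Proof.* For $s\ge1$, all $\theta_{s,m}$ and $\theta'_{s,m}$ are bounded by $\Lambda$. Hence $|e_{s,m}|\le2\Lambda$ and $|D_{s,ml}|\le4\Lambda$.

If $h_m$ is a function of $f_m$, then $\pi(h_m(\theta_{s+1,m}-\bar\theta_s))=0$, and likewise for $\nu$ and $\theta'$. Subtracting gives

$$\operatorname{avg}_{m,l}\pi(h_mD_{s,ml})=\operatorname{avg}_{m,l}\Delta\big(h_m(\theta'_{s+1,m}-\theta'_{s,l})\big). \tag{6}$$

Take $h_m=e_{s+1,m}$. The left side becomes $\frac12(\|e_{s+1}\|^2-\|e_s\|^2+\|D_s\|^2)$. Sum over $s<r$, use $e_0=0$, and group the right side by $\theta'_s$. With $\mathcal A^2=\|e_r\|^2+\sum_{s<r}\|D_s\|^2$, we obtain

$$\tfrac12\mathcal A^2=\operatorname{avg}_m\Delta(e_{r,m}\theta'_{r,m})-\sum_{s<r}\operatorname{avg}_{m,l}\Delta(D_{s,ml}\theta'_{s,l}).$$

By Lemma 1 and Cauchy–Schwarz, the term indexed by $s$ is at most $\zeta\epsilon\Lambda(\|D_s\|+4\epsilon\Lambda)$ in absolute value. For $s=0$ this uses that $D_{0,ml}=e_{1,m}$ does not depend on $l$, so only the mean square of $\|\theta_{0,l}\|_\infty$ enters. The first term obeys the same bound with $e_r$ in place of $D_s$, since every $Z_{ml}$ is valid on $V_m$. Thus

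$$\tfrac12\mathcal A^2\le\zeta\epsilon\Lambda\big(\sqrt{r+1}\,\mathcal A+4(r+1)\epsilon\Lambda\big),$$

and $\mathcal A\le C\zeta\Lambda\epsilon\sqrt r$. Finally, Lemma 1 gives

$$\operatorname{avg}_m\nu(e_{r,m}^2)\le\|e_r\|^2+2\zeta\epsilon\Lambda(\|e_r\|+2\epsilon\Lambda).\qquad∎$$

**Lemma 3 (mini-batch bias).** *For fixed features, coefficients and bounded input $u$,*

$$\big|\mathbb E\,\nu(\ell(y,z^\nu))-\pi(\ell(y,z^\pi))\big|\le C\big(\beta_1\|u\|_\infty+\beta_2\|u\|_\infty^2\big)\frac{r\kappa}n.$$

*Proof.* Put $\Lambda=\|u\|_\infty$, $\theta_{0,m}=u$ and $v=\ell'(y,z^\pi)$. Let $V_m$ be spanned by $u$, $v$ and the functions of $f_m$. Take $p=2\kappa+2$ and $x=2$, so $\epsilon^2\le4\kappa/n$.

Write $e=z^\nu-z^\pi=\operatorname{avg}_ma_me_{r,m}$. Taylor's formula gives

$$\nu(\ell(y,z^\nu))=\nu(\ell(y,z^\pi))+\pi(ve)-\Delta(ve)+\mathrm{Rem},\qquad |\mathrm{Rem}|\le\tfrac12\beta_2\nu(e^2).$$

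The first term has expectation $\pi(\ell(y,z^\pi))$. By Lemmas 1 and 2, the last two terms are at most $C\zeta^2(\beta_1\Lambda+\beta_2\Lambda^2)r\epsilon^2$ in absolute value.

To treat $\pi(ve)$, define the nonrandom functions

$$h_{r,m}=a_mP^\pi_{f_m}v,\qquad h_{s,m}=P^\pi_{f_m}\bar h_{s+1}\quad(s<r),$$

all bounded by $\beta_1$. They satisfy

$$\pi(ve)=\operatorname{avg}_m\pi(h_{r,m}e_{r,m}),\qquad \operatorname{avg}_l\pi(h_{s,l}e_{s,l})=\operatorname{avg}_{m,l}\pi(h_{s+1,m}e_{s,l}).$$

Telescoping gives $\pi(ve)=\sum_{s<r}\operatorname{avg}_{m,l}\pi(h_{s+1,m}D_{s,ml})$. By (6), this equals

$$\sum_{s<r}\operatorname{avg}_{m,l}\Delta\big(h_{s+1,m}(\theta_{s+1,m}-\theta_{s,l})\big)+\sum_{s<r}\operatorname{avg}_{m,l}\Delta(h_{s+1,m}D_{s,ml}).$$

The first sum applies $\Delta$ to a nonrandom function, so its mean is zero. The second is at most

$$\beta_1\zeta\epsilon\big(\sqrt r\,\mathcal A+4r\epsilon\Lambda\big)\le C\zeta^2\beta_1\Lambda r\epsilon^2$$

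in absolute value. Since $\mathbb E\zeta^2\le C$, the lemma follows. ∎

Let $\mu_N$ be the empirical measure of the training instances.

**Lemma 4 (uniformity in the embeddings).** *Fix $f_1,\dots,f_d$. With probability at least $1-\delta/2$,*

$$\big|\mu_N(\ell(y,z^{\mu_N}))-\mu(\ell(y,z^\mu))\big|\le C\beta_1\Lambda\sqrt{\frac{r(\kappa+\log(1/\delta))}N}+C\lambda\sqrt{\frac{\log(1/\delta)}N}$$

*for all coefficients and all functions $\theta_{0,m}$ of $f_m$ with $\operatorname{avg}_m\|\theta_{0,m}\|_\infty^2\le\Lambda^2$.*

*Proof.* Let $V_m$ consist of the functions of $f_m$, and take $p=2\kappa$ and $x=\log(8/\delta)$. Markov's inequality gives $\zeta\le C$ with probability at least $1-\delta/8$. On this event, Lemma 2 bounds the cost of replacing $z^{\mu_N}$ by $z^\mu$ by the first term of the claim.

Every $z^\mu$ has the form $\operatorname{avg}_mg_m$, where $g_m$ is a function of $f_m$ and $\operatorname{avg}_m\|g_m\|_\infty^2\le4\Lambda^2$. For independent random signs $\xi_i$, the Rademacher complexity of this class is at most

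$$\frac{2\Lambda}N\Big(\operatorname{avg}_m\mathbb E\Big[\sum_{j\le\kappa}\Big|\sum_{i:f_m(o_i)=j}\xi_i\Big|\Big]^2\Big)^{1/2}\le2\Lambda\sqrt{\kappa/N}.$$

The losses on the class are bounded by $\lambda+2\beta_1\Lambda$. Symmetrization, contraction and McDiarmid's inequality [19] therefore give

$$\sup|(\mu_N-\mu)(\ell(y,z^\mu))|\le C\beta_1\Lambda\sqrt{\kappa/N}+C(\lambda+\beta_1\Lambda)\sqrt{x/N}$$

with probability at least $1-\delta/4$. ∎

### A.2 Sampling the features

**Lemma 5 (feature-sampling bias).** *On a fixed space $L^2(\pi)$, let $(K',u')$ be random with mean $(K,u)$, where $0\preceq K'\preceq I$ and $\|u\|\le\Lambda$. Suppose that for every $g$,*

$$\mathbb E\|(K'-K)g\|^2\le\frac{\langle g,(I-K)g\rangle}k,\qquad \mathbb E\|u'-u\|^2\le\frac{\Lambda^2}k. \tag{7}$$

*Then*

$$\big|\mathbb E\,\pi(\ell(y,K'^ru'))-\pi(\ell(y,K^ru))\big|\le C(\beta_1\Lambda+\beta_2\Lambda^2)\frac rk.$$

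*Proof.* Put $E=K'-K$ and $S(g)=\sum_{s<r}\|EK^sg\|$. We have $t^{2s}(1-t)\le1/(2s+1)$ on $[0,1]$, and $\sum_{s<r}(2s+1)^{-1/2}\le\sqrt{2r}$. Telescoping and Minkowski's inequality give

$$\|(K'^j-K^j)g\|\le S(g)\quad(j\le r),\qquad \mathbb ES(g)^2\le\frac{2r}k\|g\|^2. \tag{8}$$

So $e=K'^ru'-K^ru$ satisfies $\mathbb E\|e\|^2\le C\Lambda^2r/k$. This controls the Taylor remainder.

For the linear term put $v=\ell'(y,K^ru)$. Telescoping twice gives

$$\begin{aligned}\langle v,e\rangle={}&\Big\langle v,\sum_{s<r}K^{r-1-s}EK^su+K^r(u'-u)\Big\rangle\\&+\sum_{i+j+s=r-2}\langle EK^iv,K'^jEK^su\rangle+\langle(K'^r-K^r)v,u'-u\rangle.\end{aligned}$$

The first line has mean zero. The second is at most $S(v)S(u)+S(v)\|u'-u\|$ in absolute value. By (7) and (8), this has expectation at most $C\beta_1\Lambda r/k$. ∎

Let $\hat K=\operatorname{avg}_{m\le d}P^\mu_{f_m}$, and for $a\in[0,1]$ let $K_a=a\hat K+(1-a)K_*$.

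**Lemma 6 (old versus new features).** *With probability at least $1-\delta/2$, for all $a\in[0,1]$ and $j\le r$,*

$$\|K_a^j-K_*^j\|\le C\sqrt{r\log(\kappa/\delta)/d}.$$

*Proof.* We use the intrinsic matrix Bernstein inequality, due to Minsker, in the form of [20, Theorem 7.7.1]. Let $Y_m$ be independent centered Hermitian matrices with $\|Y_m\|\le b$ and $\sum_m\mathbb EY_m^2\preceq V$. For $t\ge\|V\|^{1/2}+b/3$,

$$\Pr\Big\{\Big\|\sum_mY_m\Big\|\ge t\Big\}\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+bt/3}\Big).$$

Put $A=I-K_*+I/r$ and $Y_m=A^{-1/2}(P^\mu_{f_m}-K_*)A^{-1/2}$. Then $\|Y_m\|\le r$ and

$$\mathbb EY_m^2\preceq rA^{-1/2}(K_*-K_*^2)A^{-1/2}\preceq rK_*.$$

Also $\operatorname{tr}K_*\le\kappa$ and $K_*1=1$. Apply the inequality to compressions onto an increasing sequence of finite-dimensional subspaces that contain the constants and have dense union. Passing to the limit, with probability at least $1-\delta/2$,

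$$\eta:=\|\operatorname{avg}_mY_m\|\le C\big(\sqrt{rx/d}+rx/d\big),\qquad x=\log(16\kappa/\delta).$$

Suppose $\eta\le1/2$. Then $A\preceq2(I-K_a+I/r)$, so for $s<r$,

$$\|A^{1/2}K_a^s\|^2\le2\Big(\frac1{2s+1}+\frac1r\Big)\le\frac4{s+1}.$$

This includes $K_0=K_*$. Telescoping gives

$$\|K_a^j-K_*^j\|\le\sum_{s<j}\frac{4\eta}{\sqrt{(s+1)(j-s)}}\le C\eta.$$

The left side is always at most $1$, so in every case it is at most $C\min\{1,\eta\}$. This proves the lemma. ∎

### A.3 Proofs of Theorems 1 and 4

*Proof of Theorem 1.* We first verify (7) for an expansion test, conditionally on the training data. In $L^2(\mu)$, its operator $K'$ has mean $K_a$ with $a=k'/(k'+q)$, and its input $u'$ has mean $\bar u$.

For independent sampling, and for sampling without replacement, the variance of a vector sum is at most the sum of the second moments. Apply this to the vectors $(I-P_f)g$, whose squared norms are $\langle g,(I-P_f)g\rangle$, and to the vectors $(k/k')w_m$. We get

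$$\mathbb E\|(K'-K_a)g\|^2\le\frac{\langle g,(I-K_a)g\rangle}{k'+q},\qquad \mathbb E\|u'-\bar u\|^2\le\frac{\Lambda^2}{k'}.$$

Cauchy–Schwarz also gives $\mathbb E\|u'\|_\infty^2\le\Lambda^2$. The same calculations apply to a random $k$-subset of training features in $L^2(\mu_N)$. They also apply to a replacement test, whose mean is $(K_*,k\,\mathbb E_fw(f))$.

Work on the events of Lemmas 4 and 6. Starting from $R_{emp}$, make four replacements.

1. Replace the mini-batch by $\mu_N$, using Lemma 3 for each feature subset.
2. Replace the operator and input of the subset by their means, using Lemma 5 in $L^2(\mu_N)$.
3. Replace $\mu_N$ by $\mu$, using Lemma 4 with $\theta_{0,m}=kw_m$.
4. Replace $\hat K$ by $K_*$, using Lemma 6 and $\|\bar u\|\le\Lambda$.

For $C$ large enough, this gives $|R_{emp}-R_\infty(\bar u)|\le\mathcal E/2$.

For an expansion test, apply Lemma 3 with $\pi=\mu$ and $n=B'$, then Lemma 5 in $L^2(\mu)$, then Lemma 6. This gives $|R_{k',q,B'}-R_\infty(\bar u)|\le\mathcal E/2$. For a replacement test, Lemmas 3 and 5 give $|R^{rep}-R_\infty(k\,\mathbb E_fw(f))|\le\mathcal E/2$.

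Lemmas 3 and 5 hold for every fixed training table and every $\Psi$. The two events do not depend on $\Psi$ or on the test sizes. Both claims therefore hold uniformly. ∎

*Proof of Theorem 4.* For each training mask, take $a_0=1$ and $a_m=\mathbf 1[m\in\mathcal M]$. Apply Lemma 3, and then Lemma 4 with $\theta_{0,m}=d\,w_m\mathbf 1[m\notin\mathcal M]$. The scale of these functions is at most $(d/k)\Lambda\le2\Lambda$. Apply Lemma 3 to the test table as well.

Both risks now involve logits $u'+G'K'^{r-1}u'$ in $L^2(\mu)$, where $G'=\operatorname{avg}_m\mathbf 1[m\in\mathcal M]P^\mu_{f_m}$. Let $\rho$ be the masked fraction. In training $K'=\hat K$ and $\mathbb EG'=\rho\hat K$. In testing $\mathbb EG'=\rho K_*$. In both cases $\|G'\|\le1$ and $\mathbb E\|(G'-\mathbb EG')g\|^2\le\|g\|^2/k$.

Replace in turn $u'$ by $\bar u$, $K'^{r-1}$ by $K_*^{r-1}$, and $G'$ by $\rho K_*$. By (7), (8) and Lemma 6, the expected $L^2$ error is at most

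$$C\Lambda\big(\sqrt{r/k}+\sqrt{r\log(\kappa/\delta)/d}\big)\le C\Lambda\varepsilon_1,$$

since $k\ge d/2$. The resulting logit is $\bar u+\rho K_*^r\bar u$, whose risk is $\beta_1\Lambda$-Lipschitz in $\rho$. ∎

## Appendix B. Lower Bounds

We prove Theorem 2. It suffices to prove a lower bound for each of the four terms, truncated at $1$, and then use the problem for the largest term.

Take constant labels and a smooth nonnegative loss with $\ell(z)=z^2$ for $|z|\le1$ that is constant for $|z|\ge2$. It equals $l\circ\sigma$ for a bounded, Lipschitz and smooth $l$. Write $\Gamma^*=\sup_{\Lambda(\Psi)\le1}\Gamma(\Psi)$. All instance spaces below are finite with positive masses, so limits as $q\to\infty$ and then $B'\to\infty$ follow from the law of large numbers.

### B.1 Preliminaries

**Representing an Input.** Suppose $|g|\le1$, and that $g$ is a function of $f_m$ for a fraction $\phi\ge1/2$ of the training features. Put $w_m=g/(2\phi k)$ on those features and zero elsewhere. The resulting $\Psi^g$ has $\Lambda(\Psi^g)\le1$ and $\bar u=g/2$. Taking $k'=d$ and $q,B'\to\infty$ gives

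$$\big|R_{emp}(\Psi^g)-\tfrac14\langle g,K_*^{2r}g\rangle\big|\le\Gamma^*. \tag{9}$$

**Testing.** Let $Q_0,\dots,Q_H$ be probability measures, with $H\ge1$, and let $A_0,\dots,A_H$ be disjoint events. Suppose $Q_0(A_0)\ge1-\delta$ and $Q_j(A_j)\ge3/4$ for all $j$. Some $j\ge1$ has $Q_0(A_j)\le\delta/H$. For this $j$, data processing gives

$$\mathrm{KL}(Q_j\|Q_0)\ge\tfrac34\log(H/\delta)-\log2\ge\tfrac14\log(H/\delta). \tag{10}$$

**Lower Semivariance.** Let $Y$ be a sum of independent Bernoulli variables with variance $v$. Its fourth central moment is at most $v+3v^2$. Hölder's inequality gives

$$\mathbb E(\mathbb EY-Y)_+^2\ge\tfrac14(\mathbb E|Y-\mathbb EY|)^2\ge\frac{v^2}{4(1+3v)}\ge\frac{\min\{v^2,v\}}{16}. \tag{11}$$

Every hypergeometric variable has the law of such a sum [21].

### B.2 The terms in $d$ and $k$

Let $\mu$ be uniform on $\mathbb F_2^n$, where $n=\lfloor\log_2\kappa\rfloor$. For $a\in\mathbb F_2^n$, let the feature $f_a$ have level sets $\{o,o+a\}$. The characters $\chi_\xi(o)=(-1)^{\xi\cdot o}$ satisfy

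$$P_{f_a}\chi_\xi=\tfrac12(1+\chi_\xi(a))\chi_\xi.$$

Put $p=1/(32r)$. Under $\mathcal F_0$, take $a=0$ with probability $1-2p$, and otherwise take $a$ uniform.

**Number of Features.** Let $H=2^n-1\ge\kappa/3$ and $t^2=\min\{1,r\log(H/\delta)/d\}$. For $\xi\ne0$, define $\mathcal F_\xi$ by giving the uniform component the density $1+t\chi_\xi(a)$.

The eigenvalue of $K_*$ on $\chi_\xi$ is $1-p+pt$ under $\mathcal F_\xi$, and $1-p$ under every other hypothesis. The corresponding values of $\frac14\langle\chi_\xi,K_*^{2r}\chi_\xi\rangle$ differ by at least $\frac12rpt(1-2rp)\ge t/70$.

Let $G$ be the event that at least half of the training features have $a=0$. By Markov's inequality, it has probability at least $1-4p\ge7/8$ under every hypothesis. On $G$, every $\Psi^{\chi_\xi}$ is defined.

Let $E_\xi$ be the set of samples for which $\Gamma^*<t/140$ when the test distribution is $\mathcal F_\xi$. The empirical risk depends only on the sample. So by (9), the events $E_0$ and $E_\xi\cap G$, for $\xi\ne0$, are disjoint.

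If every $E_\xi$ had probability at least $1-\delta$ under its own hypothesis, (10) would apply. But the divergence of each sample law from the one under $\mathcal F_0$ is at most $2pdt^2\le\frac1{16}\log(H/\delta)$. Hence under some hypothesis, with probability greater than $\delta$,

$$\Gamma^*\ge t/140\ge c\min\{1,\sqrt{r\log(\kappa/\delta)/d}\}.$$

**Sampling Size.** If $k>d/2$ or $pd<8$, the last bound already implies $\Gamma^*\ge c\min\{1,r/k\}$. Otherwise use $\mathcal F_0$, fix $\xi\ne0$ and put $w_m=P^\mu_{f_m}\chi_\xi/k$, so that $\Lambda(\Psi)\le1$.

Let $\hat p$ be the fraction of training features with $\chi_\xi(a)=-1$. By Chebyshev's inequality, $\hat p\in[p/2,3p/2]$ with probability at least $1/2$. On this event, the number $Y$ of such features in a random $k$-subset is hypergeometric with variance at least $kp/8$.

Take $q=0$ and $B'\to\infty$, and put $\gamma(s)=(1-s)^{2r+2}$. The test risks for $k'=k$ and $k'=d$ are $\mathbb E\gamma(Y/k)$ and $\gamma(\hat p)$. Both lie within $\Gamma^*$ of $R_{emp}$. The function $\gamma$ is convex on $[0,1]$, and $\gamma''\ge cr^2$ on $[0,\hat p]$. By (11),

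$$2\Gamma^*\ge\mathbb E\gamma(Y/k)-\gamma(\hat p)\ge cr^2\,\mathbb E(\hat p-Y/k)_+^2\ge c\min\{1,r/k\}.$$

### B.3 The terms in $N$ and $B$

Let $h=\lfloor\kappa/2\rfloor$, and let $\Omega$ consist of $h$ blocks, each with three points $+,0,-$. The feature $f^-$ splits each block into $\{+,0\}$ and $\{-\}$. The feature $f^+$ splits it into $\{+\}$ and $\{0,-\}$. Each has $2h\le\kappa$ values, and $\mathcal F$ chooses between them with equal probabilities.

**One Block.** Give the points masses $(a,b,a')$ with total $s$. Define

$$F(a,b,a')=\big\langle\mathbf 1_-,\big(\tfrac12P_{f^-}+\tfrac12P_{f^+}\big)^{2r}\mathbf 1_-\big\rangle,\qquad V=\frac{a'(a+b)}s,\qquad W=\frac{a'b}{a'+b}.$$

On centered functions, the two operators project onto the centered versions of $\mathbf 1_-$ and $\mathbf 1_+$. The first of these has squared norm $V$. Their squared correlation is

$$\rho^2=\frac{aa'}{(a+b)(a'+b)}=1-\frac WV.$$

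The mean of the two projections has eigenvalues $(1\pm\rho)/2$, and the normalized centered version of $\mathbf 1_-$ puts spectral weights $(1\pm\rho)/2$ on them. Therefore

$$F=a'-V\psi(W/V),\qquad \psi(t)=1-4^{-r}\sum_j\binom{2r+1}{2j}(1-t)^j.$$

The formula remains valid when some masses vanish, with the second term read as zero when $V=0$.

The function $\psi$ is concave and nondecreasing on $[0,1]$, with $\psi(0)=0$. Extend it as a constant beyond $1$. Then $V\psi(W/V)$ is jointly concave and nondecreasing in $(V,W)$. Both $V$ and $W$ are concave in the masses, because $xy/(x+y)$ is concave. Hence **$F$ is convex**. It is also homogeneous of degree one.

For the convex function $g(\epsilon)=F(\frac{1-\epsilon}2,\epsilon,\frac{1-\epsilon}2)$, the formula becomes

$$4g(\epsilon)=(1-\epsilon)^2+\frac{(1-\epsilon)(1+\epsilon^{2r+1})}{(1+\epsilon)^{2r}}.$$

We claim that

$$-g'\ge cr\quad\text{and}\quad g''\ge cr^2\qquad\text{on }[0,1/(4r)]. \tag{12}$$

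The numerator of the fraction decreases on this interval, so $-4g'\ge2r(1-\epsilon)(1+\epsilon)^{-2r-1}\ge cr$. The part $(1-\epsilon)(1+\epsilon)^{-2r}$ has second derivative at least $cr^2$. The remaining part $\varphi=(1-\epsilon)\epsilon^{2r+1}(1+\epsilon)^{-2r}$ satisfies $(\log\varphi)'\ge2r/\epsilon$ and $(\log\varphi)''\ge-(2r+2)/\epsilon^2$. Thus $\varphi''\ge0$, which proves (12).

Below, each block has mass $1/h$ and is symmetric in $+$ and $-$. At least half of the training features have the same type. We describe the case where this type is $f^-$. In the other case, using $+$ in place of $-$ gives the same test risks.

**Number of Instances.** There are words $\omega^0=0,\omega^1,\dots,\omega^H\in\{0,1\}^h$ at pairwise Hamming distance at least $h/8$, with

$$\log(H/\delta)\ge c(\kappa+\log(1/\delta)).$$

For $h\ge8$, the Varshamov–Gilbert bound [18, Lemma 2.9] gives $H\ge2^{h/8}$. For $h<8$, use the two constant words.

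Put $\epsilon_0=1/(8r)$ and $t^2=\min\{1,r\log(H/\delta)/N\}$. Under hypothesis $\omega$, the middle point carries a fraction $\epsilon_j=\epsilon_0(1+t\omega_j)$ of block $j$. The $\chi^2$ bound shows that the divergence of the sample law from the one under $\omega^0$ is at most

$$\frac{Nt^2\epsilon_0}{1-\epsilon_0}\le\tfrac17\log(H/\delta).$$

For any two words, there is a set $S$ of at least $h/16$ coordinates on which one is $0$ and the other is $1$. Apply (9) to the indicator of the points $-$ in these blocks. Its population value is $\frac1{4h}\sum_{j\in S}g(\epsilon_j)$. By (12), this value differs by at least $c_1t$ between the two hypotheses, for a universal $c_1>0$.

The events $\{\Gamma^*<c_1t/2\}$ for different hypotheses are therefore disjoint. By (10), they cannot all have probability at least $1-\delta$. So under some hypothesis, with probability greater than $\delta$,

$$\Gamma^*\ge c\min\Big\{1,\sqrt{r(\kappa+\log(1/\delta))/N}\Big\}.$$

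**Batch Size.** Use $\omega=0$ and the indicator of all points $-$. Take $k'=d$ and $q\to\infty$, and compare $B'=B$ with $B'\to\infty$. If $(\hat a,\hat b,\hat a')$ are the empirical masses of one block in $B$ draws, then

$$8\Gamma^*\ge h\,\mathbb EF(\hat a,\hat b,\hat a')-g(\epsilon_0).$$

Put $a=(1-\epsilon_0)/(2h)$ and $b=\epsilon_0/h$. Given $\hat b$, both outer masses have mean $\tilde a=a(1-\hat b)/(1-b)$. Set $\tilde s=2\tilde a+\hat b$ and $\tilde\epsilon=\hat b/\tilde s$. Convexity and homogeneity give

$$\mathbb EF(\hat a,\hat b,\hat a')\ge\mathbb E[\tilde s\,g(\tilde\epsilon)].$$

We have $\mathbb E\tilde s=1/h$ and $\mathbb E[\tilde s(\tilde\epsilon-\epsilon_0)]=0$. Subtracting the tangent of $g$ at $\epsilon_0$ and using (12) gives

$$8\Gamma^*\ge chr^2\,\mathbb E\big[\tilde s(\epsilon_0-\tilde\epsilon)_+^2\big].$$

When $\hat b\le b$, we have $\tilde s\le1/h$ and $\tilde s(\epsilon_0-\tilde\epsilon)\ge(1-\epsilon_0)(b-\hat b)$. Applying (11) to the binomial variable $B\hat b$ yields

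$$\Gamma^*\ge ch^2r^2\,\mathbb E(b-\hat b)_+^2\ge ch^2r^2\min\{b^2,b/B\}\ge c\min\{1,r\kappa/B\}.$$

This holds for every training sample. Since $r\ge L/3$, Theorem 2 follows. ∎

## Appendix C. Analysis of SGD

We prove Theorem 3.

**Upper Bounds.** Each row of $K^r\mathbf X$ is a convex combination of binary vectors with $k$ ones. The stochastic gradient $g_t$ therefore satisfies $\|g_t\|_2\le\beta_1\sqrt k$ and $\|g_t\|_1\le\beta_1k$. By (4),

$$-\langle g_t,\Psi_t\rangle=-\operatorname{avg}_iz_i\ell'(y_i,z_i)\le\beta_1.$$

Expanding $\|\Psi_t-\alpha g_t\|_2^2$ gives $\|\Psi_T\|_2^2\le T(2\alpha\beta_1+\alpha^2\beta_1^2k)$. Since $\Lambda(\Psi)^2\le k^2\|\Psi\|_2^2/d$, part (a) follows from Theorem 1.

If $\mathcal F$ has no atoms, every test feature is almost surely unseen, so $R^{rep}=\mu(\ell(y,0))$. Also

$$|R_{emp}-\mu_N(\ell(y,0))|\le\beta_1\frac kd\|\Psi_T\|_1\le\beta_1^2\tau.$$

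Hoeffding's inequality gives the upper bound in part (b).

**Lower Bound.** Let every feature be a constant map with a name drawn uniformly from $[0,1]$, and let $y=1$. The loss is $\ell(z)=(1-\sigma(z))^2$, so $0<-\ell'<1/3$ and $R^{rep}=1/4$.

Let $J_s$ be the feature subset used at step $s$. After $t$ steps, the logit on a subset $J$ is

$$z_t(J)=\alpha\sum_{s<t}|\ell'(z_s(J_s))|\,|J\cap J_s|.$$

It is nonnegative and nondecreasing in $t$. Since $\alpha k^2/d\le1$, we can choose $T_0\le T$ so that $\tau_0=\alpha T_0k^2/d$ lies in $[\frac12\min\{1,\tau\},1]$.

For $t<T_0$ we have $\mathbb Ez_t(J_t)\le1/3$. Thus $z_t(J_t)\le2/3$ with probability at least $1/2$, and $\mathbb E|\ell'(z_t(J_t))|\ge c_0$ for a universal $c_0>0$. For an independent uniform subset $J$, the variable $z=z_{T_0}(J)$ therefore has $\mathbb Ez\ge c_0\tau_0$.

Given $J$, the variables $\alpha|J\cap J_s|$ for $s<T_0$ are independent, lie in $[0,1]$ and have total mean $\tau_0$. Hence $\mathbb Ez^2\le(\tau_0+\tau_0^2)/9\le\tau_0$. With $A=2/c_0$,

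$$\mathbb E\min\{z,A\}\ge\mathbb Ez-\mathbb Ez^2/A\ge c_0\tau_0/2.$$

Finally, $1/4-\ell(z)\ge c\min\{z,A\}$ for $z\ge0$, and $z_T(J)\ge z$. It follows that $\mathbb E_A[R^{rep}-R_{emp}]\ge c\min\{1,\tau\}$. ∎
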